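# A Branching Approach with Global Guarantees for Calibrating Rank Constrained Correlation Matrices with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the weighted nearest correlation matrix problem with rank and bound constraints, the majorized penalty approach of Gao and Sun yields stationary points of a penalized problem, and these can be far from optimal. We obtain a guarantee relative to the global optimal value by branching on the linearized rank penalty and on a small spectral block. Suppose that the problem is feasible and that the weights are positive and within a factor $\kappa$ of a product weight. Our randomized method solves, exactly, a number of convex problems bounded in terms of $\kappa$ and $\varepsilon$ alone. It returns a correlation matrix of the required rank whose expected objective value is at most $\kappa^2+\varepsilon$ times the optimal value. The bound constraints are met approximately: by the mean of the output, and in mean square by the output itself when each row carries few bounds. We also prove that, for $\kappa>1$ and under the randomized exponential time hypothesis, no polynomial time algorithm attains a constant factor below $\kappa^2$, even without bound constraints.

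**Key words:** correlation matrix, rank constraint, majorization, randomized rounding, hardness of approximation

## 1 Introduction

Factor models in finance call for a correlation matrix of low rank that stays close to an estimate. Some entries of the estimate are more reliable than others, and stress tests confine some entries to given intervals. This leads to the problem

$$\min\ \theta(X):=\tfrac12\|H\circ(X-C)\|^2\quad\text{s.t.}\quad X\in\Omega,\ \ \operatorname{rank}(X)\le r,\tag{1}$$

where $C$ and $H$ are symmetric $n\times n$ matrices, $\|\cdot\|$ is the Frobenius norm, $\circ$ is the Hadamard product, and

$$\Omega:=\{X\succeq0\mid X_{ii}=1\ \text{for all } i,\ \ l_{ij}\le X_{ij}\le u_{ij}\ \text{for }(i,j)\in\mathcal B\}.$$

Here $\mathcal B$ is a symmetric set of off-diagonal positions, with at most $\Delta$ positions in each row, and $l_{ij}=u_{ij}$ is allowed. We assume that (1) is feasible. Its optimal value is $\bar\theta$, and $\theta_*:=\min_\Omega\theta$ is the optimal value without the rank constraint.

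Early methods for $\mathcal B=\emptyset$ include the dual method of Zhang and Wu [22] and the majorization method of Pietersz and Groenen [19]. Gao and Sun [14] treated the general problem. Their majorized penalty approach (MPA) minimizes $f_c(X):=\theta(X)+c\sum_{j>r}\lambda_j(X)$ over $\Omega$ through a sequence of convex least squares problems. Their main result [14, Theorem 3.4] states that $f_c$ decreases along the iterates and that, if the majorizing weights are bounded and bounded away from zero, all accumulation points are B-stationary. This does not bound the distance from optimality. For instance, let $n=2$, $r=1$, $\mathcal B=\emptyset$, $c>4$, and let $H=C$ be the matrix of ones. Then $X_{12}=-1$ is a fixed point of the MPA with $\theta=4$, whereas $\bar\theta=0$.

Later work has strengthened this theory in several ways. Bi and Pan [7] proved that the penalty is exact for global minimizers when $\mathcal B=\emptyset$, and Qian, Pan and Liu [20] covered further constraint sets. Ding, Song and Yu [10] analyzed an inexact algorithm of the same type. Global optimality can be certified when a relaxation happens to be tight; see [22], [14, Theorem 4.4], and Grussler, Rantzer and Giselsson [16]. Bertsimas et al. [4] certify optimality in matrix completion by branching on eigenvectors. For related embedding and subspace problems, Anderson, Bakshi and Hopkins [2] and Bhaskara et al. [5] gave approximation schemes whose running time is exponential in the rank. Weighted low rank approximation is known to be hard when the weights may vanish or vary widely [15, 21]. None of these works determines how well (1) can be approximated for a given spread of the weights.

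To measure that spread, fix a positive vector $d$ and a number $\kappa\ge1$ with

$$\sqrt{d_id_j}\le H_{ij}\le\kappa\sqrt{d_id_j},\qquad i,j=1,\dots,n.\tag{2}$$

For positive weights one may always take $\kappa=\max H_{ij}/\min H_{ij}$. We construct a random correlation matrix $Y$ of rank at most $r$ with

$$\mathbb E\,\theta(Y)\le\theta_*+\kappa^2(\bar\theta-\theta_*)+\varepsilon\bar\theta,$$

which satisfies the bounds approximately (Theorem 3.5). Thus only the part of $\bar\theta$ caused by the rank constraint is multiplied by $\kappa^2$. The number of convex subproblems, which we assume are solved exactly, does not depend on $n$, $r$, $C$ or the bounds. When $\mathcal B=\emptyset$, the MPA can be started at $Y$, and its accumulation points inherit the same estimate for $f_c$. In the other direction, under the randomized exponential time hypothesis, no polynomial time algorithm replaces $\kappa^2$ by a smaller constant (Theorem 4.1).

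Some restrictions are unavoidable. For every fixed $r\ge2$ it is NP-hard to decide whether a partial matrix can be completed to a correlation matrix of rank at most $r$ [12]. Hence meeting the bounds and the rank constraint exactly is NP-hard, and with zero weights so is attaining any finite factor. Our count of subproblems is exponential in a large power of $\kappa/\varepsilon$. The results therefore concern complexity, and we report no computations.

We borrow the convex relaxation from [16] and the linearized penalty from [14]. Guessing a few linear measurements until a quadratic potential stalls is an idea from weak regularity [13] and correlation rounding [3]. The lower bound uses birthday repetition [1], the biclique counting of Manurangsi [18], and a subspace modeled on the uniformity test of Chen and Drucker [8].

Section 2 supplies two rounding lemmas. Section 3 presents the branching approach and its analysis. The lower bound is proved in Section 4, and Section 5 lists open questions.

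## 2 Preliminaries

Eigenvalues $\lambda_j(X)$ are listed in nonincreasing order, and $\|\cdot\|_2$ is the spectral norm. We write $\|A\|_{\mathcal B}^2:=\sum_{(i,j)\in\mathcal B}A_{ij}^2$ and, for a random matrix, $\|A\|_{L^2}:=(\mathbb E\|A\|^2)^{1/2}$. Constants in $O(\cdot)$ are absolute unless stated otherwise. The inequalities of Weyl, Hoffman–Wielandt, von Neumann and Ky Fan and the Eckart–Young theorem are used in their standard forms [6].

The first lemma raises the diagonal of a low rank matrix without raising its rank.

**Lemma 2.1** *Let $V\in\mathbb R^{n\times r}$ have rows $v_i$ and columns $V_j$. Let $e\in\mathbb R^n_+$ and $s\in\mathbb R^r_+$ have the same sum $\eta$, and put $a:=\sum_js_j\|V_j\|^2$. One can sample $Y\succeq0$ of rank at most $r$ with $Y_{ii}=\|v_i\|^2+e_i$ and $\mathbb EY=VV^T+\operatorname{diag}(e)$ such that $\Xi:=Y-\mathbb EY$ satisfies*

$$\mathbb E\|\Xi\|^2\le2a+\|s\|^2,\qquad \mathbb E\|\Xi\|_{\mathcal B}^2\le\Delta\Big(2\sqrt{a\|e\|_\infty\max_i\|v_i\|^2}+\eta\|e\|_\infty\Big).$$

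**Proof.** We may assume $\eta>0$. Independently for each row $i$, choose a column $j$ with probability $s_j/\eta$. Replace $V_{ij}$ by $\pm(V_{ij}^2+e_i)^{1/2}$, with the sign drawn so that the mean is $V_{ij}$. Let $Y$ be the Gram matrix of the new rows.

The increment $\xi_i$ of row $i$ has mean zero and covariance $(e_i/\eta)S$, where $S:=\operatorname{diag}(s)$. We have $\Xi_{ii}=0$. For $i\ne l$, the three terms of $\Xi_{il}=\langle\xi_i,v_l\rangle+\langle v_i,\xi_l\rangle+\langle\xi_i,\xi_l\rangle$ are uncorrelated, so

$$\mathbb E\,\Xi_{il}^2=\frac{e_i}\eta v_l^TSv_l+\frac{e_l}\eta v_i^TSv_i+\frac{e_ie_l}{\eta^2}\|s\|^2 .$$

Summing over all pairs gives the first bound. Over $\mathcal B$, the last terms add up to at most $\Delta\eta\|e\|_\infty$. The sum of $(e_i/\eta)v_l^TSv_l$ over $\mathcal B$ is at most $\Delta\|e\|_\infty a/\eta$ and also at most $\Delta\eta\max_l\|v_l\|^2$. It is therefore at most their geometric mean. □

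We need a consequence of the Schur–Horn theorem, for which [9] gives a finite construction:

**(SH)** If $x\in[0,\omega]^p$ and $\sum_jx_j\le k\omega$, then some $G\in\mathbb R^{p\times k}$ has squared row norms $x_j$ and satisfies $\|G\|_2^2\le\omega$.

Indeed, $x$ is majorized by a vector $(\omega,\dots,\omega,\omega',0,\dots,0)$ with $0\le\omega'\le\omega$ and at most $k$ nonzero entries. Note also that a matrix $0\preceq M\preceq\omega I$ with diagonal $\lambda$ satisfies

$$M_{lj}^2\le\min\{\lambda_l\lambda_j,\ (\omega-\lambda_l)(\omega-\lambda_j)\},\qquad l\ne j.\tag{3}$$

The second lemma lowers the rank without changing the diagonal.

**Lemma 2.2** *Let $T=\sum_{j=1}^p\lambda_ju_ju_j^T$ with orthonormal $u_j$, where $\omega\ge\lambda_1\ge\dots\ge\lambda_p>0$ and $\operatorname{tr}T\le k\omega$. Let $G$ be a possibly random $p\times(k+k')$ matrix such that $M:=GG^T\preceq\omega I$ has diagonal $\lambda$. Put $\zeta_j:=\max_{l<j}\mathbb EM_{lj}^2/\lambda_l$ and $\zeta:=\sum_{j\ge2}\zeta_j$. One can sample $F\in\mathbb R^{n\times k}$ such that $FF^T$ has the same diagonal as $T$ and $FF^T=T+\Xi+\Gamma$, where $\mathbb E\,\Xi=0$ and*

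$$\mathbb E\|\Xi\|^2\le\sum_j\lambda_j(\omega-\lambda_j),\qquad\mathbb E\|\Xi\|_{\mathcal B}^2\le4\Delta\omega\zeta,\qquad\|\Gamma\|_{L^2}\le20\sqrt{\omega\zeta}+11\omega\sqrt{k'}.$$

**Proof.** Let $U:=[u_1\cdots u_p]$ and $g_i:=T_{ii}\le\omega$. Let $\Sigma$ be a diagonal matrix of independent uniform signs. Set $F_1:=U\Sigma G$ and $\Xi:=F_1F_1^T-T$. Then $\mathbb E\,\Xi=0$ and $\|\Xi\|^2=\|M\|^2-\sum_j\lambda_j^2\le\sum_j\lambda_j(\omega-\lambda_j)$. Moreover,

$$\mathbb E\,\Xi_{ii'}^2=\sum_{l<j}\mathbb EM_{lj}^2\,(U_{il}U_{i'j}+U_{ij}U_{i'l})^2\le2\sum_{j\ge2}\zeta_j\,(g_iU_{i'j}^2+g_{i'}U_{ij}^2).\tag{4}$$

Summing (4) over $\mathcal B$ gives the second bound.

For a matrix $A$ with rows $a_i$, let $\chi(A):=\sum_i(\|a_i\|-\sqrt{g_i})^2$. Rows of $F_1$ with $g_i=0$ vanish, so (4) yields $\mathbb E\chi(F_1)\le\sum_{g_i>0}\mathbb E\,\Xi_{ii}^2/g_i\le4\zeta$. Delete $k'$ columns of $F_1$ to obtain $F_0$. Since $\|F_1\|_2^2\le\omega$,

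$$\|F_1F_1^T-F_0F_0^T\|\le\omega\sqrt{k'},\qquad\sqrt{\chi(F_0)}\le\sqrt{\chi(F_1)}+\sqrt{k'\omega}.$$

Rescale each row of $F_0$ whose norm is at least $\sqrt{g_i}/2$ so that its norm becomes $\sqrt{g_i}$. Replace the remaining rows by those of a matrix given by (SH) for their values $g_i$. The resulting matrix $F$ has the right row norms, $\|F\|_2^2\le4\omega+\omega$, and $\|F-F_0\|^2\le9\chi(F_0)$. Therefore

$$\|FF^T-F_0F_0^T\|\le(\|F\|_2+\|F_0\|_2)\|F-F_0\|\le10\sqrt{\omega\chi(F_0)}.$$

The bound on $\Gamma:=FF^T-F_1F_1^T$ follows from the triangle inequality in $L^2$. □

## 3 The branching approach

Let $D:=\operatorname{diag}(d)$. Replace $X$ and $C$ by $D^{1/2}XD^{1/2}$ and $D^{1/2}CD^{1/2}$, and replace $H_{ij}$ by $H_{ij}/\sqrt{d_id_j}$. We keep the same symbols. Matrices in $\Omega$ now have diagonal $d$, and $\|A\|_H:=\|H\circ A\|$ satisfies

$$\|A\|\le\|A\|_H\le\kappa\|A\|.$$

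Fix a global solution $Z$ of (1), and put $v:=\|Z-C\|_H^2$ and $v_*:=\min_{X\in\Omega}\|X-C\|_H^2$.

### 3.1 The convex relaxation

For $X\succeq0$ with eigenvalues $\lambda_j$, define

$$R(X):=\min\Big\{\sum_j\lambda_j^2/t_j\ \Big|\ 0\le t_j\le1,\ \sum_jt_j\le r\Big\}-\|X\|^2,$$

with $0/0:=0$. The function $\|X\|^2+R(X)$ is the square of the $r*$ norm. It is convex and semidefinite representable [16, Theorem 1 and Section V]. If $\operatorname{rank}(X)\le r$, then $R(X)=0$. Otherwise the minimizer is $t_j=\min\{1,\lambda_j/\tau\}$, where $\tau=\tau(X)>\lambda_r$ is determined by $\sum_jt_j=r$, and

$$R(X)=\sum_j\lambda_j(\tau-\lambda_j)_+>0.$$

Let $X^0$ solve the convex problem

$$v_0:=\min_{X\in\Omega}\ \|X-C\|_H^2+R(X).\tag{5}$$

Then $v_0\le v$. If $\operatorname{rank}(X^0)\le r$, then $X^0$ solves (1). From now on we assume that $\operatorname{rank}(X^0)>r$, and we write $\tau:=\tau(X^0)$ and $R:=R(X^0)$.

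**Proposition 3.1** *We have $\sum_{j\le r}(\tau-\lambda_j(X^0))_+^2\le R$. One can sample $Y\succeq0$ with diagonal $d$ and rank at most $r$ such that $\mathbb E\|Y-X^0\|^2\le3R$. Consequently, $\mathbb E\|Y-C\|_H^2\le(1+3\kappa^2)v_0$.*

**Proof.** Let $\lambda_j,u_j$ be the eigenpairs of $X^0$. Put $T:=\sum_{j>r}\lambda_ju_ju_j^T$, $\eta:=\operatorname{tr}T$, and $s_j:=(\tau-\lambda_j)_+$ for $j\le r$. The equation for $\tau$ says that $\sum_js_j=\eta$. Hence $\|T\|^2\le\lambda_r\eta\le\sum_{j\le r}\lambda_js_j$, and

$$R=\sum_{j\le r}\lambda_js_j+\tau\eta-\|T\|^2\ge\tau\eta\ge\max\{\|s\|^2,\|T\|^2\}.$$

Apply Lemma 2.1 with $V_j=\sqrt{\lambda_j}u_j$ and $e_i=T_{ii}$. The squared bias is at most $\|T\|^2\le R$, and the variance is at most $\sum_j(2\lambda_js_j+s_j^2)\le2\tau\eta\le2R$. The last assertion follows from the Cauchy–Schwarz inequality applied to $\|X^0-C\|_H+\kappa\sqrt{3R}$. □

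Let $1/\delta$ be an integer larger than a suitable absolute constant. All quantities in (5) are homogeneous, so we may multiply the matrices, the bounds and $d$ by a common factor to arrange that

$$v_0=\sqrt\delta.\tag{6}$$

We call a random matrix $Y$ an *accurate rounding of $X$ with variance $\Psi$* if $Y\succeq0$ has diagonal $d$ and rank at most $r$, and $Y=X+\Xi+\Gamma$ with

$$\mathbb E\,\Xi=0,\quad\mathbb E\|\Xi\|^2\le\Psi+O(\delta),\quad\mathbb E\|\Xi\|_{\mathcal B}^2=O\big(\Delta\delta(1+\|d\|_\infty^2)\big),\quad\|\Gamma\|_{L^2}=O(\delta).\tag{7}$$

**Proposition 3.2** *If $\tau\le\delta^2$, then one can sample an accurate rounding of $X^0$ with variance $R$.*

**Proof.** Let $T$ be the spectral part of $X^0$ with eigenvalues in $(0,\tau)$. Then $\operatorname{tr}T=k\tau$, where $k:=r-|\{j\mid\lambda_j\ge\tau\}|\ge1$. Assign the nonzero eigenvalues of $T$ independently and uniformly to $k':=\delta^{-2}$ classes. Apply (SH) with $\omega=\tau$ to each class, using $\lceil x/\tau\rceil$ columns for a class with sum $x$. Give different classes different columns. After padding with zero columns, this produces a matrix $G$ with $k+k'$ columns as in Lemma 2.2.

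For $\lambda_l\ge\lambda_j$, the right side of (3) is at most $2\lambda_l\lambda_j(\tau-\lambda_j)/\tau$. To see this, use its first term if $\lambda_j\le\tau/2$ and its second term otherwise. Also, $M_{lj}=0$ unless $l$ and $j$ share a class, which has probability $1/k'$. Thus $\tau\zeta\le2R/k'\le2\delta^2$, and $\tau\sqrt{k'}\le\delta$. By Lemma 2.2, $Y:=X^0-T+FF^T$ satisfies (7). □

### 3.2 The branching approach and its analysis

It remains to treat the case $\tau>\delta^2$. Set

$$\beta:=\delta^4,\qquad L:=\delta^{-5},\qquad m:=\delta^{-32},\qquad p:=\delta^{-40},\qquad\gamma:=\delta^{64}.$$

We build a tree. A *node* is a nonempty closed convex set $K\subseteq\Omega$ together with the minimizer $X$ of $\|\cdot-C\|_H$ over $K$. The root is $\Omega$. The optimality condition for $X$ gives

$$\|X'-C\|_H^2\ge\|X-C\|_H^2+\|X'-X\|_H^2\qquad\forall\,X'\in K.\tag{8}$$

Let $\lambda_j,u_j$ be the eigenpairs of $X$. The node has no children if its depth is $\gamma^{-2}$ or if $\sum_{j>r}\lambda_j^2>1$. Otherwise put

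$$q:=\max\{r,\ |\{j\mid\lambda_j>\beta\}|\},$$

so that $q-r\le\delta^{-8}$. Scan $h=r,\ r-p,\ r-2p,\dots$, testing the following conditions in order, and stop as soon as one holds:

(i) $h<p$, in which case we reset $h:=0$;

(ii) $\lambda_h\ge L$, in which case the node is *high*;

(iii) $\lambda_{h-p+1}\le\lambda_h+\gamma$, in which case the node is *flat*, with plateau $J:=\{h-p+1,\dots,h\}$.

Each step that does not stop raises $\lambda_h$ by more than $\gamma$, unless the scan then ends by (i). Hence $\ell:=q-h\le\delta^{-8}+p(L/\gamma+2)$.

Put $U:=[u_{h+1}\cdots u_q]$ and $P:=\sum_{j>q}u_ju_j^T$. The children are the nonempty sets

$$K':=\big\{X'\in K\ \big|\ |(U^T(X'-X)U-\Theta)_{ab}|\le\gamma/\ell\ \ \forall\,a,b,\quad\langle P,X'\rangle\le t\big\}.\tag{9}$$

Here $\Theta$ runs over the symmetric $\ell\times\ell$ matrices with entries in $(\gamma/\ell)\mathbb Z\cap[-1,1]$, and $t$ runs over $(\gamma/\tau)\mathbb Z\cap[0,7/\tau]$. If $\ell=0$, only the last constraint is present. The function $\langle P,\cdot\rangle$ is the linear majorant of the penalty $\sum_{j>q}\lambda_j(\cdot)$ at $X$ that is used in [14].

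For a nonnegative vector $x$ and $\eta\ge0$, let

$$W(x,\eta):=\min\Big\{\sum_{j\le r}(2x_js_j+s_j^2)\ \Big|\ s\in\mathbb R^r_+,\ \sum_js_j=\eta\Big\}.$$

This function is nondecreasing in $x$ and $\eta$. Its minimizer is unique and is found by sorting.

Let $X'$ now denote the minimizer at the child $K'$. The edge from $K$ to $K'$ is *admissible* if $\|X'-X\|_H\le\gamma$ and either $q=r$ or $K$ is flat. Its *score* is $\|X'-C\|_H^2+\Psi$, where

$$\Psi:=\sum_{r<j\le q}(2\lambda_h\lambda_j-\lambda_j^2)+W(\lambda,t).\tag{10}$$

Both parts of (10) are nonnegative. The next two propositions show that $\Psi$ is attained by a rounding and that, on some edge, the global solution must pay it too.

**Proposition 3.3** *For each admissible edge with $\Psi\le1$, one can sample an accurate rounding of $X'$ with variance $\Psi$.*

**Proof.** Let $\lambda_j',u_j'$ be the eigenpairs of $X'$, so that $|\lambda'_j-\lambda_j|\le\gamma$. Put $T':=\sum_{j>q}\lambda_j'u_j'u_j'^T$ and $\eta':=\operatorname{tr}T'$. By Ky Fan's inequality, $\eta'\le\langle P,X'\rangle\le t\le7\delta^{-2}$. Also $\|T'\|_2\le2\beta$, whence $\|T'\|^2\le14\delta^2$.

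We first remove the eigenvalues with indices $r<j\le q$. If there are any, then $K$ is flat and $\beta<\lambda_h<L$. Choose disjoint sets $J_j\subseteq J$ of size $m$, one for each such $j$. Let $T_j$ be the spectral part of $X'$ with indices in $J_j\cup\{j\}$, and put

$$\omega_j:=\lambda_h+2\gamma+\lambda_j'/m.$$

The nonzero eigenvalues of $T_j$ lie in $[\beta/2,\omega_j]$, and $\operatorname{tr}T_j\le m\omega_j$. For $l\in J_j$ we have $\omega_j-\lambda_l'\le3\gamma+\lambda_j'/m\le3/m$.

Apply (SH) and then Lemma 2.2 to $T_j$, with $k=m$ and $k'=0$, independently for different $j$. By (3),

$$\zeta\le\frac2\beta\Big(m\cdot\frac9{m^2}+\frac{3\omega_j}m\Big),\qquad\text{so}\qquad\omega_j\zeta=O(\delta^{18}).$$

We obtain $F_j\in\mathbb R^{n\times m}$ with $F_jF_j^T=T_j+\Xi_j+\Gamma_j$, where $\|\Gamma_j\|_{L^2}=O(\delta^9)$, $\mathbb E\|\Xi_j\|^2_{\mathcal B}=O(\Delta\delta^{18})$, and

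$$\mathbb E\|\Xi_j\|^2\le(\lambda_h+2\gamma)(3m\gamma+\lambda_j')+\lambda_j'(\omega_j-\lambda_j')\le2\lambda_h\lambda_j-\lambda_j^2+O(L/m).$$

Next we remove $T'$. Form $V\in\mathbb R^{n\times r}$ by placing the columns of $F_j$ in the positions $J_j$, and $\sqrt{\lambda_l'}u_l'$ in every other position $l\le r$. Put $\mu_l:=\omega_j$ on $J_j$ and $\mu_l:=\lambda_l'$ elsewhere. Then $\mu_l\le\lambda_l+4/m$.

Let $s$ attain $W(\mu,\eta')$. By uniqueness, $s$ is constant on each $J_j$. Since $\|F_j\|^2=\operatorname{tr}T_j\le m\omega_j$,

$$2\sum_ls_l\|V_l\|^2+\|s\|^2\le W(\mu,\eta')\le W(\lambda,t)+8t/m=O(1).$$

Conditionally on $V$, apply Lemma 2.1 with $e_i=T'_{ii}$. The resulting matrix $Y$ has diagonal $d$. Its noise $\Xi'$ has conditional mean zero and satisfies

$$\mathbb E\|\Xi'\|^2\le W(\lambda,t)+O(\delta),\qquad\mathbb E\|\Xi'\|_{\mathcal B}^2=O\big(\Delta\delta^2(1+\|d\|_\infty^{1/2})\big).$$

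Finally,

$$Y=X'+\Big(\Xi'+\sum_j\Xi_j\Big)+\Big(\operatorname{diag}(e)-T'+\sum_j\Gamma_j\Big).$$

The terms in the first bracket have mean zero and are entrywise uncorrelated. There are at most $\delta^{-8}$ indices $j$, and $\|\operatorname{diag}(e)-T'\|\le\|T'\|$. This proves (7). □

**Proposition 3.4** *If $\tau>\delta^2$ and $v\le1$, then some admissible edge has score at most $v+O(\delta)$.*

**Proof.** We divide the proof into four parts.

1). *A path of nodes containing $Z$.* Let $K\ni Z$ be a node of depth less than $\gamma^{-2}$. By (8),

$$\|X-C\|_H^2+\|Z-X\|_H^2\le v\le1.\tag{11}$$

By the Eckart–Young theorem, $\sum_{j>r}\lambda_j^2\le1$, so the sets (9) are defined. We claim that $\eta:=\langle P,Z\rangle\le6.2/\tau$.

Work in the eigenbasis of $X$, and write $Z=VV^T$ with $V\in\mathbb R^{n\times r}$. Let $V_a$ consist of the first $r$ rows of $V$ and $V_b$ of the rest. Put $A:=V_a^TV_a$ and $S:=V_b^TV_b$. Then

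$$\langle A,S\rangle=\|V_aV_b^T\|^2\le\tfrac12,\qquad\|S\|=\|V_bV_b^T\|\le2.$$

The matrix $A$ has the same spectrum as the leading $r\times r$ block of $Z$. Proposition 3.1 and the Hoffman–Wielandt inequality therefore give

$$\|(\tau I-A)_+\|\le\sqrt R+\|X^0-C\|+\|C-X\|+\|X-Z\|\le2\sqrt2,$$

where $(\cdot)_+$ denotes the positive semidefinite part. Hence

$$\tau\eta\le\tau\operatorname{tr}S\le\langle A,S\rangle+\|(\tau I-A)_+\|\,\|S\|\le\tfrac12+4\sqrt2<6.2.$$

Choose a grid matrix $\Theta$ nearest to $U^T(Z-X)U$ and a grid value $t\in[\eta+\gamma/\tau,\ \eta+2\gamma/\tau]$. The corresponding child contains $Z$. Repeating this gives a path with $\gamma^{-2}$ edges. By (8), the squared $H$-lengths of its steps add up to at most $v\le1$. So one of its edges has $\|X'-X\|_H\le\gamma$, and we fix that edge.

Both $Z$ and $X'$ satisfy (9), so $\|U^T(Z-X)U\|\le3\gamma$. Thus the eigenvalues $b_{h+1}\ge\dots\ge b_q$ of $U^TZU$ satisfy

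$$\sum_{h<j\le q}(b_j-\lambda_j)^2\le9\gamma^2.\tag{12}$$

If $q>r$, then $b_q\ge\beta-3\gamma>0$, and so $\ell\le\operatorname{rank}(Z)\le r$. If $q=r$, then $\ell\le r$ trivially.

2). *A lower bound on $\|Z-X\|$.* Split the rows of $V$ into three blocks $V_{(1)},V_{(2)},V_{(3)}$, with indices in $[1,h]$, $(h,q]$ and $(q,n]$. Partition $Z$ and $X$ accordingly. Put $A_i:=V_{(i)}^TV_{(i)}$ and $Q:=A_2+A_3$. We have $\|Z_{ik}\|^2=\langle A_i,A_k\rangle$, $\operatorname{tr}A_3=\eta$, and $\langle Z_{33},X_{33}\rangle\le\beta\eta$. Dropping the middle diagonal block of $Z-X$, we get

$$\|Z-X\|^2+2\beta\eta\ge\|Z_{11}-X_{11}\|^2+2\langle A_1,Q\rangle+\|Q\|^2-\|A_2\|^2.\tag{13}$$

Let $a_1\le\dots\le a_r$ and $\nu_1\le\dots\le\nu_r$ be the eigenvalues of $A_2$ and $Q$. By Weyl's inequality, $s_j:=\nu_j-a_j\ge0$, and $\sum_js_j=\eta$. Let $z_1\ge\dots\ge z_h$ be the eigenvalues of $Z_{11}$. By the Hoffman–Wielandt and von Neumann inequalities,

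$$\|Z_{11}-X_{11}\|^2+2\langle A_1,Q\rangle\ge\sum_{j\le h}\big[(z_j-\lambda_j)^2+2z_j\nu_j\big]\ge\sum_{j\le h}(2\lambda_h\nu_j-\nu_j^2).$$

The last step uses $(z_j-\lambda_j+\nu_j)^2\ge0$ and $\lambda_j\ge\lambda_h$.

Since $\ell\le r$, we have $(a_r,\dots,a_1)=(b_{h+1},\dots,b_q,0,\dots,0)$. Put $\sigma:=\sum_{j\le h}s_j$ and $\tilde s_j:=s_{r+h+1-j}$ for $h<j\le r$. Then (13) becomes

$$\|Z-X\|^2+2\beta\eta\ge\sum_{r<j\le q}(2\lambda_hb_j-b_j^2)+2\lambda_h\sigma+\sum_{h<j\le r}(2b_j\tilde s_j+\tilde s_j^2).\tag{14}$$

If $h=0$, then $q=\ell\le r$, and the terms containing $\lambda_h$ are absent.

3). *Admissibility.* We have just seen that $q=r$ when $h=0$. If $K$ is high, then (11), (12) and (14) give

$$2L\Big(\sigma+\sum_{r<j\le q}b_j\Big)\le1+14\delta^2+(1+3\gamma)^2\le3.$$

Since $3/(2L)<\beta-3\gamma$, this forces $q=r$, and it also gives $\sigma\le2\delta^5$. In the remaining case $K$ is flat. So the edge is admissible.

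4). *The score.* Extend $\tilde s$ to a nonnegative vector in $\mathbb R^r$ with sum $\eta$. If $K$ is high, put the mass $\sigma$ on the index $h$. If $K$ is flat, spread it evenly over $J$. The added entries contribute at most $2\lambda_h\sigma+O(\delta)$ to the objective defining $W(\lambda,\eta)$, because $\sigma^2=O(\delta)$ in the first case and $2\gamma\sigma+\sigma^2/p=O(\delta)$ in the second.

By (12), replacing $b_j$ by $\lambda_j$ in (14) changes its right side by $O(\delta^{-8}L\gamma+\gamma\eta)=O(\delta)$. Also $\beta\eta=O(\delta^2)$. Therefore

$$\sum_{r<j\le q}(2\lambda_h\lambda_j-\lambda_j^2)+W(\lambda,\eta)\le\|Z-X\|^2+O(\delta).$$

Since $\|X-X^0\|\le2$, we have $\lambda_r\le\tau+2$. Adding the mass $t-\eta\le2\gamma/\tau$ at the index $r$ shows that

$$W(\lambda,t)-W(\lambda,\eta)\le(2\gamma/\tau)(2\lambda_r+2t)=O(\delta).$$

Thus $\Psi\le\|Z-X\|_H^2+O(\delta)$. The conclusion follows from (11) and $\|X'-X\|_H\le\gamma$. □

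We can now state the method.

**A Branching Approach (BA)**

**Step 0.** Choose $\delta$ and solve (5). If $\operatorname{rank}(X^0)\le r$, return $\widehat X=Y=X^0$. Otherwise rescale so that (6) holds.

**Step 1.** If $\tau\le\delta^2$, return $\widehat X=X^0$ and the matrix $Y$ of Proposition 3.2.

**Step 2.** Build the tree defined by (9). If some admissible edge has score at most 1, take one of least score. Return $\widehat X=X'$ and the matrix $Y$ of Proposition 3.3.

**Step 3.** Otherwise return $\widehat X=X^0$ and the matrix $Y$ of Proposition 3.1.

The scalings are undone on return. The theorem is stated in the original variables.

**Theorem 3.5** *Assume that (1) is feasible and that (2) holds. Let $\varepsilon\in(0,1)$ and $1/\delta=\lceil c_0\kappa^4/\varepsilon^2\rceil$, where $c_0$ is a large absolute constant. Assume that convex subproblems and eigenvalue problems are solved exactly. Then the BA solves (5) and at most $2^{(\kappa/\varepsilon)^{O(1)}}$ convex least squares problems over $\Omega$, each with $(\kappa/\varepsilon)^{O(1)}$ additional linear inequalities. The remaining work is $2^{(\kappa/\varepsilon)^{O(1)}}n^{O(1)}$ real operations. It returns $\widehat X\in\Omega$ and a random correlation matrix $Y$ of rank at most $r$ such that*

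$$\mathbb E\,\theta(Y)\le\theta_*+\kappa^2(\bar\theta-\theta_*)+\varepsilon\bar\theta,\tag{15}$$

$$\|H\circ(\mathbb EY-\widehat X)\|^2\le\varepsilon\bar\theta,\tag{16}$$

$$\mathbb E\|H\circ(Y-\widehat X)\|_{\mathcal B}^2\le\varepsilon\Delta\,(\bar\theta+\|d\|_\infty^2).\tag{17}$$

**Proof.** The tree has depth $\gamma^{-2}$, and a node has at most $(2\ell/\gamma+1)^{\ell^2}(7/\gamma+1)$ children, where $\ell=\delta^{-O(1)}$. This gives the counts. A return in Step 0 is optimal, and (17) is trivial if $\Delta=0$. For the other cases we use the scaled variables, in which $v\ge v_0=\sqrt\delta$.

Suppose that the BA returns in Step 1 or Step 2. Then $Y$ is an accurate rounding of $\widehat X$ with a variance $\Psi$ satisfying

$$\|\widehat X-C\|_H^2+\Psi\le\min\{1,\ v+O(\delta)\}.$$

In Step 1 the left side is $v_0$. In Step 2 the inequality follows from Proposition 3.4 if $v\le1$, and it is immediate if $v>1$. By (7) and $\|\widehat X-C\|_H^2\ge v_*$,

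$$\mathbb E\|Y-C\|_H^2\le\|\widehat X-C\|_H^2+\kappa^2\Psi+O(\kappa^2\delta)\le v_*+\kappa^2(v-v_*)+O(\kappa^2\sqrt\delta)\,v.$$

Also by (7),

$$\|\mathbb EY-\widehat X\|_H^2=O(\kappa^2\sqrt\delta)\,v,\qquad\mathbb E\|H\circ(Y-\widehat X)\|_{\mathcal B}^2=O(\kappa^2\Delta\sqrt\delta)\,(v+\|d\|_\infty^2).$$

Suppose that the BA returns in Step 3. Then $v>1/2$ by Proposition 3.4, so $v_0\le2\sqrt\delta\,v$. By Proposition 3.1, both $\mathbb E\|Y-C\|_H^2$ and $\mathbb E\|Y-\widehat X\|_H^2$ are $O(\kappa^2\sqrt\delta)\,v$. The same three estimates follow.

These estimates are homogeneous of degree two, and $\kappa^2\sqrt\delta\le\varepsilon/\sqrt{c_0}$. Undoing the scalings gives (15)–(17). □

Since $\widehat X$ satisfies the bounds, $|Y_{ij}-\widehat X_{ij}|$ dominates the violation at $(i,j)\in\mathcal B$. Running the BA with $\varepsilon/\Delta$ in place of $\varepsilon$ therefore makes the expected total weighted squared violation at most $\varepsilon(\bar\theta+\|d\|_\infty^2)$.

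**Remark 3.6** If $\mathcal B=\emptyset$, then $Y$ is feasible for (1) and $f_c(Y)=\theta(Y)$ for every $c>0$. Start the MPA at $Y$, with majorizing weights as in [14, Theorem 3.4]. By that theorem, every accumulation point $\overline X$ is B-stationary and satisfies $f_c(\overline X)\le\theta(Y)$. So stationarity and the global estimate (15) are obtained together.

## 4 The limit of polynomial time methods

In this section we show that the coefficient $\kappa^2$ in (15) is not an artifact of the analysis. The randomized exponential time hypothesis (ETH) is used in the following form: no bounded-error randomized algorithm decides 3-SAT instances with $M$ clauses in time $2^{o(M)}$; see [17].

We also use Dinur's PCP theorem [11]. There is a constant $c_1>0$ and a polynomial time map from such instances to formulas with $N$ clauses, where $M\le N\le M(\log M)^{O(1)}$ and each clause has three distinct variables. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $c_1N$ clauses of the output.

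**Theorem 4.1** *Fix a rational $\kappa>1$ and $\varepsilon>0$, and assume the randomized ETH. No randomized polynomial time algorithm finds, with probability at least $2/3$ on every instance, a feasible point $X$ of (1) with $\theta(X)\le(\kappa^2-\varepsilon)\bar\theta$. This holds even if $\mathcal B=\emptyset$, all entries of $H$ lie in $\{1,\kappa\}$, and $C$ is a correlation matrix of rank $r+1$.*

**Proof.** Take a formula with $N$ clauses as above. Asymptotic notation refers to $N\to\infty$ with $\kappa$ and $c_1$ fixed.

1). *The instance.* Label the seven satisfying assignments of each clause by $a\in[7]$. Two pairs $(i,a),(j,b)\in[N]\times[7]$ are *compatible* if the corresponding assignments agree on their common variables. Put $k:=\lceil\sqrt N\log N\rceil$ and $t:=\lfloor0.9k\rfloor$. Rows and columns are indexed by the $n=(7N)^k$ tuples

$$x=((i_1,a_1),\dots,(i_k,a_k)).$$

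Set $H_{xy}:=1$ if every pair in $x$ is compatible with every pair in $y$, and $H_{xy}:=\kappa$ otherwise.

On $\mathbb R^{[N]\times[7]}$, let $P_0$ be the orthogonal projector onto the constant functions. Let $P_1$ be the orthogonal projector onto the functions $f$ with $\sum_af(i,a)=0$ for all $i$. Then $P_0P_1=0$, and their diagonal entries are $1/(7N)$ and $6/7$, respectively.

For $T\subseteq[k]$, let $\Pi_T$ be the $k$-fold tensor product with $P_1$ in the positions in $T$ and $P_0$ elsewhere. Then $\Pi:=\sum_{|T|\le t}\Pi_T$ is an orthogonal projector with constant diagonal, say $1/\lambda$. A single term with $|T|=t$ shows that $\lambda\le7^kN^{k-t}$. Define

$$C:=\lambda\Pi,\qquad r:=\operatorname{rank}(\Pi)-1.$$

This instance is rational and can be written down in time $n^{O(1)}$.

2). *The satisfiable case.* Let $\varphi(i)$ be the labels induced by a satisfying assignment. Put $f(i,a):=N^{-1/2}$ if $a=\varphi(i)$ and $f(i,a):=0$ otherwise, and let $w:=f^{\otimes k}$. Then $w$ is a unit vector, and $H_{xy}=1$ whenever $w_xw_y\ne0$.

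We have $f=P_0f+P_1f$ and $\|P_1f\|^2=6/7$. Hence $\|\Pi w\|^2$ is the probability that a binomial variable with parameters $(k,6/7)$ is at most $t$, which is $1-o(1)$. So $z:=\Pi w/\|\Pi w\|$ satisfies $\|z-w\|=o(1)$. Every entry of every $\Pi_Tw$ has modulus at most $N^{-k/2}$. For large $N$ it follows that

$$\lambda\|z\|_\infty^2\le2\cdot28^kN^{-t}=o(1).$$

The matrix $X_0:=\lambda(\Pi-zz^T)$ is positive semidefinite of rank $r$. Its diagonal entries are $1-\lambda z_x^2$, and its rows have squared norms at most $\lambda$. Let $\Lambda$ be diagonal with $\Lambda_{xx}:=(1-\lambda z_x^2)^{-1/2}\le1+\lambda z_x^2$. Then $X:=\Lambda X_0\Lambda$ is feasible, and

$$\|X-X_0\|^2\le9\|(\Lambda-I)X_0\|^2\le9\lambda\sum_x(\lambda z_x^2)^2=o(\lambda^2).$$

Consequently,

$$\|H\circ(X-C)\|\le\lambda\|H\circ ww^T\|+\kappa\lambda\|zz^T-ww^T\|+\kappa\|X-X_0\|=(1+o(1))\lambda.\tag{18}$$

3). *The unsatisfiable case.* Let $X$ be feasible. Since $\operatorname{rank}(X)<\operatorname{rank}(\Pi)$, there is a unit vector $z$ with $\Pi z=z$ and $Xz=0$. Regard $(z_x^2)$ as a probability distribution on tuples. Let $\pi$ be the probability that two independent samples $x,y$ have $H_{xy}=1$. By the Cauchy–Schwarz inequality,

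$$\lambda^2=\big(z^T(C-X)z\big)^2\le\|H\circ(X-C)\|^2\,(\pi+\kappa^{-2}).\tag{19}$$

We shall show that $\pi=o(1)$, uniformly in $z$.

For fixed $(i_1,\dots,i_k)$, the vectors $\Pi_Tz$ are mutually orthogonal as functions of $(a_1,\dots,a_k)$. Moreover, $\Pi_Tz$ does not depend on $i_j$ for $j\notin T$. Hence, for every $S\subseteq[N]$,

$$\Pr[i_1,\dots,i_k\in S]\le\sum_{|T|\le t}(|S|/N)^{k-|T|}\|\Pi_Tz\|^2\le(|S|/N)^{k/10}.\tag{20}$$

Draw independent samples $x^1,\dots,x^s,y^1,\dots,y^s$. Let $\mathcal E$ be the event that $H_{x^by^{b'}}=1$ for all $b,b'$. Two applications of Jensen's inequality give $\Pr[\mathcal E]\ge\pi^{s^2}$.

Let $S_1$ and $S_2$ be the sets of clauses that occur in the $x^b$ and in the $y^b$, respectively. On $\mathcal E$, each clause in $S_1\cap S_2$ receives a single label, and these labels are pairwise compatible. So one assignment satisfies all these clauses, and $|S_1\cap S_2|\le(1-c_1)N$. One of $S_1,S_2$ therefore has at most $(1-c_1/2)N$ elements. A union bound over such sets, together with (20), yields

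$$\pi^{s^2}\le2^{N+1}\exp(-c_1ks/20).$$

Taking $s:=\lceil40(N+1)/(c_1k)\rceil$ gives $\pi\le\exp(-c_1k/(40s))=o(1)$, since $k^2/N\to\infty$. By (19),

$$\|H\circ(X-C)\|^2\ge(1-o(1))\kappa^2\lambda^2.\tag{21}$$

By (18) and (21), an algorithm with factor $\kappa^2-\varepsilon$ separates the two cases for large $N$. Its running time would be $n^{O(1)}=2^{O(\sqrt N\log^2N)}=2^{o(M)}$, which contradicts the hypothesis. □

These instances satisfy (2) with $d_i=1$, and they have $\theta_*=0$. On them, (15) reads $\mathbb E\,\theta(Y)\le(\kappa^2+\varepsilon)\bar\theta$. By Markov's inequality and repetition, Theorem 4.1 also excludes a smaller constant factor in expectation.

**Remark 4.2** Theorem 4.1 concerns bit complexity. Theorem 3.5, like the analysis in [14], treats convex subproblems as solved exactly. The constraints (9) leave slack along the path used in Proposition 3.4, but we have not carried out a bit-level analysis of the BA.

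## 5 Conclusions

For positive weights satisfying (2), a number of convex subproblems bounded in terms of $\kappa$ and $\varepsilon$ yields a correlation matrix of the required rank. Its expected objective value is within the factor $\kappa^2+\varepsilon$ of the global optimum, and it meets the bound constraints in the sense of (16) and (17). Under the randomized ETH, no polynomial time algorithm achieves a constant factor below $\kappa^2$ when $\kappa>1$.

Three questions remain. The first is whether Theorem 4.1 holds under the weaker assumption that P differs from NP, for deterministic algorithms. The second is to identify structured weight matrices, such as those with a few constant blocks, for which the factor can be lowered. The third is whether a heavily pruned tree can serve in practice as a source of starting points for the MPA.
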